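# A linearly convergent proximal ADMM with non-summable and adaptive hard thresholds for BPDN in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue, Du, Sun and Wang proposed a proximal alternating direction method of multipliers (ADMM) for basis pursuit denoising (BPDN) whose correction step deletes the small entries of the iterate. Their threshold is halved at every iteration, and they proved R-linear convergence under an error bound assumption. We study the same iteration with general thresholds. For diagonal or linearizing proximal terms and arbitrary data, it converges to an exact solution whenever the thresholds eventually stay below a problem-dependent positive constant. They need not be summable or tend to zero. Convergence is R-linear if, in addition, the solution is unique, or the thresholds stay away from zero, or they decay geometrically.

We then prove that thresholds can accelerate the method. Suppose that the sensing matrix has the $\ell_2$-robust null space property of order $3s$ with constant at most $1/2$, and that BPDN has an $s$-sparse solution. With suitable parameters, a randomized adaptive threshold contracts the mean squared error at every iteration by a factor independent of the observation, the regularization parameter and the starting point. For Gaussian $m\times n$ matrices with $m\gtrsim s\log(en/s)$, this factor is $1-cm/n$ with high probability. On explicit instances of size at most $R$, with regularization parameter proportional to $\varepsilon$, accuracy $\varepsilon$ takes $O(\log(R/\varepsilon))$ iterations. The classical ADMM started at zero needs $\Omega(\sqrt{R/\varepsilon})$ iterations in the worst case for every fixed penalty parameter.

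**Keywords:** proximal ADMM; hard thresholding; global linear convergence; null space property; BPDN problem

**Mathematics Subject Classification:** 90C25, 90C30, 94A12

## 1. Introduction

In compressed sensing, a sparse vector in $\mathbb R^n$ is reconstructed from an observation $b\in\mathbb R^m$ taken through a matrix $A\in\mathbb R^{m\times n}$. A standard decoder is the basis pursuit denoising (BPDN) problem
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1,\qquad \mu>0. \tag{1.1}$$

Splitting the variable makes (1.1) accessible to the alternating direction method of multipliers (ADMM), as in Yang and Zhang [1]. Sun, Sun and Wang [2] permit any dual step size $\gamma>0$ by averaging the proximal ADMM output $\hat w^k$ with the current iterate $w^k$. Xue, Du, Sun and Wang [3] insert hard thresholding into this average:
$$w^{k+1}=\rho\hat w^k+(1-\rho)\psi(w^k). \tag{1.2}$$
Their $\psi$ deletes all entries of modulus at most $C/(n2^k)$. For $0<\rho<\min\{\gamma,1/\gamma\}$ they prove global convergence. Their main result, [3, Theorem 3.3], gives R-linear convergence under an error bound assumption and a two-sided restriction relating its constant to $\rho$ and $\gamma$.

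More is known about ADMM without thresholding. Boley [4] analyzes its local linear convergence on quadratic programs and describes phases in which it moves by constant steps. Yang and Han [5] and Han, Sun and Zhang [6] prove global linear convergence on piecewise linear-quadratic problems, which include (1.1). Zhang, Wu and Zhang [7] allow indefinite proximal terms, and Peña, Vera and Zuluaga [8] express the rate through Hoffman constants. Tao [9] proves convergence for all $\gamma\in(0,2)$ when the first block is quadratic. The global linear estimates in this theory depend on the data and on the starting point. The standard inexact versions require errors that are summable [10] or controlled by a residual [11].

Other methods exploit sparsity to obtain global linear rates. Xiao and Zhang [12] decrease $\mu$ gradually in a proximal gradient method. Blumensath and Davies [13] and Jain, Tewari and Kar [14] analyze iterative hard thresholding, and Jiao, Jin and Lu [15] use geometrically decreasing thresholds. For basis pursuit, Daubechies et al. [16] introduce a reweighted least squares method whose smoothing parameter follows the tail of the iterate. Kümmerle, Mayrink Verdun and Stöger [17] prove a global linear rate for such a method under a null space property.

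The analysis in [3] treats $\psi$ as a summable error, so it cannot detect any benefit from thresholding. Here we keep the iteration (1.2), let the thresholds vary, and use the fact that deleted entries also contribute a negative term to the energy estimate. This gives three results.

1. **Non-summable thresholds.** For diagonal or linearizing proximal terms, sufficiently small thresholds give exact convergence for every $A$, $b$ and $\mu$ (Theorem 3.1). Convergence is R-linear if the solution is unique or the thresholds stay away from zero. For geometrically decaying thresholds it is R-linear with general proximal matrices, without the two extra hypotheses of [3, Theorem 3.3] (Theorem 3.2).
2. **A global rate independent of $b$, $\mu$ and the starting point.** If (1.1) has an $s$-sparse solution and $A$ has a robust null space property of order $3s$, a randomized threshold gives a uniform contraction in mean square (Theorem 3.4). A deterministic geometric schedule gives a similar estimate under a stronger condition on $A$, provided a bound on the initial error is known (Theorem 3.3).
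3. **A separation from ADMM without thresholds.** On such problems, the method without thresholds can need exponentially more iterations. This holds for the classical ADMM and its versions with scalar or linearizing proximal terms, however the constant penalty and proximal parameters are tuned (Theorem 4.1).

Section 2 contains the reformulation and preliminaries. Section 3 states the algorithm and proves the convergence theorems. Section 4 gives the lower bound, and Sections 5 and 6 discuss limitations and conclude.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\langle x,y\rangle_M=x^\top My$, and $\|x\|_M^2=\langle x,x\rangle_M$. Stacked vectors are written $(x;y)$, and $e_i$ is the $i$th unit vector. For an index set $J$, the vector $x_J$ agrees with $x$ on $J$ and vanishes elsewhere. A vector is $s$-sparse if it has at most $s$ nonzero entries.

## 2. Equivalent reformulation of the BPDN problem and preliminaries

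### 2.1. Equivalent reformulation

Let $\theta_1(x)=\frac12\|Ax-b\|^2$ and $\theta_2(x)=\mu\|x\|_1$. Problem (1.1) is equivalent to minimizing $\theta_1(x_1)+\theta_2(x_2)$ subject to $x_1=x_2$. The augmented Lagrangian is
$$\mathcal L_\beta(x_1,x_2,\lambda)=\theta_1(x_1)+\theta_2(x_2)-\langle\lambda,x_1-x_2\rangle+\tfrac\beta2\|x_1-x_2\|^2 .$$

The solution set $X^*$ of (1.1) is nonempty and compact. For $x^*\in X^*$ put
$$\lambda^*=A^\top(Ax^*-b),\qquad \Phi(x)=\mu\|x\|_1+\langle\lambda^*,x\rangle .$$
Since $-\lambda^*\in\partial\theta_2(x^*)$, we have $\Phi\ge0$ and $\Phi(x^*)=0$. Expanding $\theta_1$ shows that the objective gap of (1.1) at $x$ equals $\frac12\|A(x-x^*)\|^2+\Phi(x)$. Hence
$$X^*=\{x: Ax=Ax^*,\ \Phi(x)\le0\}, \tag{2.1}$$
and $Ax^*$, $\lambda^*$ and $\Phi$ do not depend on the choice of $x^*$. The primal-dual solution set is $\mathcal W^*=\{(x;x;\lambda^*):x\in X^*\}$.

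### 2.2. Preliminaries

**Definition 2.1.** For $t\ge0$, the hard thresholding map $\psi_t$ replaces every entry of modulus at most $t$ by zero and keeps the other entries.

For $Z\subseteq\{1,\dots,n\}$, let $X_Z=\{x\in X^*:x_Z=0\}$ and $\mathcal W_Z=\{(x;x;\lambda^*):x\in X_Z\}$.

**Lemma 2.1.** *There is $C>0$ such that, whenever $X_Z\neq\emptyset$,*
$$\operatorname{dist}(x,X_Z)\le C\big(\|A(x-x^*)\|+\Phi(x)+\|x_Z\|\big)\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* Hoffman's theorem [18] bounds the distance to the solution set of a consistent finite system of linear equations and inequalities by a constant times the largest violation. Since $\Phi$ is a maximum of finitely many linear functions, (2.1) describes $X_Z$ by such a system. There are finitely many sets $Z$. □

## 3. Algorithm and convergence

**Algorithm 3.1.**

*Step 0.* Choose $w^0=(x_1^0;x_2^0;\lambda^0)$, numbers $\beta,\gamma>0$, $\rho$ and $\chi\in\{0,1\}$, and symmetric matrices $P,R_2$ with
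$$0<\rho<\min\{1,1/\gamma\},\qquad P\succ0,\qquad 2P\succeq\chi A^\top A,\qquad R_2\succeq0. \tag{3.1}$$
Put $R_1=P-\chi A^\top A$ and $k=0$.

*Step 1.* Compute $\hat w^k=(\hat x_1^k;\hat x_2^k;\hat\lambda^k)$ by
$$\begin{aligned}
\hat x_1^k&=\operatorname*{argmin}_{x_1}\ \mathcal L_\beta(x_1,x_2^k,\lambda^k)+\tfrac12\langle x_1-x_1^k,R_1(x_1-x_1^k)\rangle,\\
\hat x_2^k&=\operatorname*{argmin}_{x_2}\ \mathcal L_\beta(\hat x_1^k,x_2,\lambda^k)+\tfrac12\|x_2-x_2^k\|_{R_2}^2,\\
\hat\lambda^k&=\lambda^k-\gamma\beta(\hat x_1^k-\hat x_2^k).
\end{aligned}$$

*Step 2.* Choose thresholds $t_{1,k},t_{2,k},t_{3,k}\ge0$ and set
$$w^{k+1}=\rho\hat w^k+(1-\rho)\big(\psi_{t_{1,k}}(x_1^k);\psi_{t_{2,k}}(x_2^k);\psi_{t_{3,k}}(\lambda^k)\big).$$
Increase $k$ by one and return to Step 1.

We omit the stopping test and write $t_k=\max_j t_{j,k}$. Both subproblems are strongly convex, so $\hat w^k$ is a continuous function of $w^k$.

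**Remark 3.1.** The convergence theorems of [3] concern $\chi=0$, $t_{j,k}=C/(n2^k)$ and $\rho<\min\{\gamma,1/\gamma\}$. The choice $\chi=1$, $P=\tau I$ linearizes the first subproblem. The experiments in [3] use it with $\tau=\|A\|^2/2$. Then $R_1$ is indefinite, but (3.1) still applies.

To describe one iteration we drop the index $k$ and write $w^+$ for the next iterate. Put
$$d_j=x_j-\hat x_j,\qquad d=(d_1;d_2),\qquad r=\hat x_1-\hat x_2,\qquad y=\hat x_1+\tfrac\chi2d_1,$$
$$Q=\beta I+R_2,\qquad S=\operatorname{diag}(P,Q),\qquad M=\operatorname{diag}\big(P,Q,(\gamma\beta)^{-1}I\big).$$
With $p=\lambda-\beta r+\beta d_2$, the optimality conditions in Step 1 are
$$\nabla\theta_1(\hat x_1+\chi d_1)=p+Pd_1,\qquad v:=-p+Qd_2\in\partial\theta_2(\hat x_2). \tag{3.2}$$

Let $\delta=(\delta_1;\delta_2;\delta_3)$ be the part of $w$ deleted in Step 2, and let $\delta_x=(\delta_1;\delta_2)$. Then
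$$w^+=Tw-(1-\rho)\delta,\qquad Tw:=w-\rho(d_1;d_2;\gamma\beta r),\qquad \|\delta\|\le\sqrt{3n}\,t_k. \tag{3.3}$$
At a point of $\mathcal W^*$ we have $d=0$, $r=0$ and $v=-\lambda^*$.

The first lemma is a form of the usual ADMM energy estimate; compare [3, Lemmas 3.3 and 3.4].

**Lemma 3.1.** *Let $\Delta$ denote the difference between the quantities computed from two points $w$ and $w'$. Then*
$$\begin{aligned}
\|Tw-Tw'\|_M^2\le\|w-w'\|_M^2-\rho\big[&2\|A\Delta y\|^2+2\langle\Delta v,\Delta\hat x_2\rangle+(1-\rho)\|\Delta d\|_S^2\\
&+(1-\rho\gamma)\beta\|\Delta r\|^2+\beta\|\Delta r-\Delta d_2\|^2\big].
\end{aligned} \tag{3.4}$$
*Moreover, $\langle\Delta v,\Delta\hat x_2\rangle\ge0$, and this term is at least $\Phi(\hat x_2)$ if $w'\in\mathcal W^*$.*

*Proof.* Subtract the two instances of (3.2), take inner products with $\Delta\hat x_1$ and $\Delta\hat x_2$, and add. Writing $x=(x_1;x_2)$, we get
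$$\begin{aligned}
\Gamma&:=\langle A(\Delta\hat x_1+\chi\Delta d_1),A\Delta\hat x_1\rangle+\langle\Delta v,\Delta\hat x_2\rangle\\
&=\langle\Delta\lambda,\Delta r\rangle+\langle\Delta d,\Delta x\rangle_S-\beta\|\Delta r\|^2+\beta\langle\Delta d_2,\Delta r\rangle-\|\Delta d\|_S^2 .
\end{aligned}$$
Expanding the square and substituting this identity gives
$$\|Tw-Tw'\|_M^2=\|w-w'\|_M^2-\rho\big[2\Gamma+(2-\rho)\|\Delta d\|_S^2+(2-\rho\gamma)\beta\|\Delta r\|^2-2\beta\langle\Delta d_2,\Delta r\rangle\big].$$
The first term in the definition of $\Gamma$ equals $\|A\Delta y\|^2-\frac\chi4\|A\Delta d_1\|^2$. By (3.1),
$$\|\Delta d\|_S^2\ge\tfrac\chi2\|A\Delta d_1\|^2+\beta\|\Delta d_2\|^2 .$$
These facts prove (3.4). The last assertions follow from monotonicity of $\partial\theta_2$, from $v+\lambda^*\in\partial\Phi(\hat x_2)$, and from $\Phi(x^*)=0$. □

The next lemma accounts for the thresholding without using the triangle inequality.

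**Lemma 3.2.** *Let $P$ and $R_2$ be diagonal. For every $w^*=(x^*;x^*;\lambda^*)\in\mathcal W^*$,*
$$\begin{aligned}
\|w^+-w^*\|_M^2\le{}&\|w-w^*\|_M^2-\rho\big[2\|A(y-x^*)\|^2+2\Phi(\hat x_2)+(1-\rho\gamma)\beta\|r\|^2\big]\\
&-(1-\rho)\big[\|\delta_x\|_S^2+\rho\|d-\delta_x\|_S^2-2\langle\delta,w^*\rangle_M\big]+\Xi,
\end{aligned} \tag{3.5}$$
*where*
$$\Xi=(1-\rho)\Big[2\rho\langle\delta_3,r\rangle-\frac{1+\rho}{\gamma\beta}\|\delta_3\|^2\Big]-\rho\beta\|r-d_2\|^2 .$$

*Proof.* Each entry of $\delta$ is either zero or the corresponding entry of $w$. Since $M$ is diagonal, $\langle\delta,w\rangle_M=\|\delta\|_M^2$. Thus (3.3) gives
$$\|w^+-w^*\|_M^2=\|Tw-w^*\|_M^2-(1-\rho)\big[(1+\rho)\|\delta\|_M^2-2\rho\langle\delta_x,d\rangle_S-2\rho\langle\delta_3,r\rangle-2\langle\delta,w^*\rangle_M\big].$$
Insert (3.4) with $w'=w^*$ and use
$$(1+\rho)\|\delta_x\|_S^2-2\rho\langle\delta_x,d\rangle_S+\rho\|d\|_S^2=\|\delta_x\|_S^2+\rho\|d-\delta_x\|_S^2 .\qquad\square$$

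Define the residuals $K,D\ge0$ by
$$K^2=\|d\|^2+\|r\|^2+\|A(y-x^*)\|^2,\qquad D=K^2+\Phi(\hat x_2),$$
and let $D_k$ be the value of $D$ at $w^k$. Up to Example 3.1, the letters $c,C$ denote positive constants that depend only on the data and on the parameters in (3.1), including $\beta$.

**Lemma 3.3.** *For $j=1,2$,*
$$\|x_1-x_2\|+\|A(x_j-x^*)\|+\|\lambda-\lambda^*\|\le CK, \tag{3.6}$$
*where $C$ depends only on upper bounds for $\|A\|$, $\|P\|$ and $\beta$. If $X_Z\ne\emptyset$, then*
$$\operatorname{dist}(w,\mathcal W_Z)\le C\big(\sqrt D+D+\|(x_2)_Z\|\big). \tag{3.7}$$

*Proof.* Each of $x_1$, $x_2$, $\hat x_2$ and $\hat x_1+\chi d_1$ lies within $\|d_1\|+\|d_2\|+\|r\|\le2K$ of $y$. By (3.2),
$$\lambda-\lambda^*=A^\top A(\hat x_1+\chi d_1-x^*)-Pd_1+\beta r-\beta d_2 .$$
This proves (3.6). Applying Lemma 2.1 to $\hat x_2$ then gives (3.7). □

**Theorem 3.1.** *Let $A$, $b$ and $\mu>0$ be arbitrary, and let $P$ and $R_2$ be diagonal. There is $\bar t>0$, depending on the data and parameters but not on $w^0$, with the following property. If $t_k\le\bar t$ for all large $k$, then $w^k$ converges to a point $\bar w\in\mathcal W^*$.*

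*Proof.* **(i) A local inequality.** Let $I_0=\{i:\lambda_i^*=0\}$. Every solution of (1.1) vanishes on $I_0$. Call an iteration *regular* if $\delta_3$ is supported in $I_0$ and $(\hat x_2)_{I_0}=0$.

Consider a regular iteration and put $\omega=(1-\rho)/(1+\rho)$. We maximize $\Xi$ first over $\delta_3$, using $\rho\gamma<1$, and then over $r$. This gives
$$\Xi\le\rho\beta\big(\omega\|r_{I_0}\|^2-\|r-d_2\|^2\big)\le\frac{\rho\beta\omega}{1-\omega}\|(d_2)_{I_0}\|^2=\frac{1-\rho}2\beta\|(x_2)_{I_0}\|^2 .$$
Also $\|(x_2^+)_{I_0}\|\le(1-\rho)\|(x_2)_{I_0}\|$. Therefore $(\beta/\rho)\|(x_2)_{I_0}\|^2$ decreases by at least $\beta\|(x_2)_{I_0}\|^2$, which absorbs $\Xi$. Define
$$\|w\|_\diamond^2=\|w\|_M^2+(\beta/\rho)\|(x_2)_{I_0}\|^2 .$$
For every regular iteration and every $w^*\in\mathcal W^*$, Lemma 3.2 now yields
$$\|w^{k+1}-w^*\|_\diamond^2\le\|w^k-w^*\|_\diamond^2-c\big(D_k+\|\delta_x^k\|^2\big)+2(1-\rho)\langle\delta^k,w^*\rangle_M . \tag{3.8}$$

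**(ii) Invariant balls.** For $w^\circ\in\mathcal W^*$, choose $\epsilon(w^\circ)>0$ so small that the following hold on the ball $\|w-w^\circ\|_\diamond<\epsilon(w^\circ)$:

- $|w_i|>\epsilon(w^\circ)$ whenever $w_i^\circ\ne0$;
- $|v_i|<\mu$ for all $i\in I_0$.

The second requirement can be met because $v$ is continuous in $w$ and equals $-\lambda^*$ at $w^\circ$. It forces $(\hat x_2)_{I_0}=0$.

Suppose $w^k$ is in this ball and $t_k\le\epsilon(w^\circ)$. Then $\delta^k$ vanishes on the support of $w^\circ$, so the iteration is regular and $\langle\delta^k,w^\circ\rangle_M=0$. By (3.8), $w^{k+1}$ remains in the ball.

**(iii) The iterates enter one of these balls.** Finitely many of the balls cover the compact set $\mathcal W^*$. By (3.7) with $Z=\emptyset$, there is $\bar D>0$ such that every $w$ with $D\le\bar D$ lies in their union.

For any iteration, Young's inequality gives $\Xi\le\frac12\rho(1-\rho\gamma)\beta\|r\|^2+C\|\delta_3\|^2$. Fix one $w^*\in\mathcal W^*$. Then (3.3) and (3.5) give
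$$\|w^{k+1}-w^*\|_M^2\le\|w^k-w^*\|_M^2-cD_k+C(t_k+t_k^2).$$
Choose $\bar t>0$ smaller than all the radii in the finite cover and such that $C(\bar t+\bar t^2)\le c\bar D/2$. Once $t_k\le\bar t$, every iteration with $D_k>\bar D$ decreases the squared distance by at least $c\bar D/2$. This cannot continue forever. So the iterates enter one of the balls, with center $w^\circ$ say, and by (ii) they stay there.

**(iv) Convergence.** All later iterations are regular. Summing (3.8) with $w^*=w^\circ$ shows that $D_k\to0$ and $\delta_x^k\to0$. The sequence is bounded, and by (3.7) it has a cluster point $\bar w=(\bar x;\bar x;\lambda^*)\in\mathcal W^*$.

On a small $\|\cdot\|_\diamond$-ball around $\bar w$, the entries of $x_1$ and $x_2$ on the support of $\bar x$ are bounded away from zero. Since $\delta_x^k\to0$, none of them is deleted when $k$ is large and $w^k$ is in that ball. For such $k$, regularity gives $\langle\delta^k,\bar w\rangle_M=0$. Thus (3.8) shows that $\|w^k-\bar w\|_\diamond$ is eventually nonincreasing, and hence it tends to zero. □

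**Theorem 3.2.** *Let $A$, $b$ and $\mu>0$ be arbitrary. The sequence $\{w^k\}$ converges R-linearly to a point of $\mathcal W^*$ in each of the following cases:*

*(a) the thresholds satisfy $t_k=O(q^k)$ for some $q\in(0,1)$;*

*(b) the hypotheses of Theorem 3.1 hold and (1.1) has a unique solution;*

*(c) the hypotheses of Theorem 3.1 hold and $\liminf_k t_{2,k}>0$.*

*In (a), $P$ and $R_2$ need not be diagonal. In (b) and (c), the asymptotic convergence factor is bounded by a number less than one that is independent of $w^0$ and of the thresholds.*

*Proof.* (a) Let $E_k=\operatorname{dist}_M(w^k,\mathcal W^*)$. Lemma 3.1 gives
$$\operatorname{dist}_M(Tw^k,\mathcal W^*)^2\le E_k^2-cD_k .$$
By (3.3) and summability of $t_k$, the sequence $E_k$ is bounded, and hence so is $D_k$. Therefore (3.7) bounds $E_k^2$ by a fixed multiple of $D_k$. It follows that $E_{k+1}\le q_1E_k+Ct_k$ for some $q_1<1$, so $E_k$ decays geometrically. Finally, $\|w^{k+1}-w^k\|_M\le2E_k+Ct_k$, which proves the claim.

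(b), (c) Let $\bar w=(\bar x;\bar x;\lambda^*)$ be the limit. In case (b), take $Z=\emptyset$. In case (c), take $Z=\{i:\bar x_i=0\}$. In the latter case, for large $k$ the vectors $\delta_1^k,\delta_2^k$ are supported in $Z$, and $\delta_2^k=(x_2^k)_Z$.

In both cases, for large $k$ we have $D_k\le1$, $\|(x_2^k)_Z\|\le\|\delta_x^k\|$, and $\langle\delta^k,w^*\rangle_M=0$ for all $w^*\in\mathcal W_Z$. Combining (3.7) and (3.8) gives
$$\operatorname{dist}_\diamond(w^{k+1},\mathcal W_Z)^2\le(1-c)\operatorname{dist}_\diamond(w^k,\mathcal W_Z)^2 .$$
From the same index on, the distance to every point of $\mathcal W_Z$ is nonincreasing. Hence $\|w^k-\bar w\|_\diamond\le2\operatorname{dist}_\diamond(w^k,\mathcal W_Z)$. □

**Remark 3.2.** Part (a) contains [3, Theorem 3.3] without its error bound assumption or its two-sided parameter restriction. This part is an adaptation of the polyhedral error bound argument in [5, 6]. Theorem 3.1 and parts (b) and (c) rest on Lemma 3.2. They cover, for example, small constant thresholds.

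Some condition such as (a), (b) or (c) is needed for a linear rate.

**Example 3.1.** Take $A=(1,1)$, $b=1+\mu$, $\chi=0$, $P=I$, $\beta=1$ and $R_2=0$. The solutions are $(1-\alpha,\alpha)^\top$ for $\alpha\in[0,1]$. Let $w(\alpha)$ be the corresponding point of $\mathcal W^*$, so that $\|w(\alpha)-w(\alpha')\|_M=2|\alpha-\alpha'|$. Start at $w(\alpha_0)$ with $\alpha_0>0$ small.

Suppose that zero thresholds from now on would lead to the limit $w(\alpha_j)$, with $0<\alpha_j\le\alpha_0$. Use zero thresholds until a time $k_j\ge j^2$ at which the iterate is very close to this limit. Then apply the threshold $2\alpha_j$ once to both primal blocks. The next iterate is arbitrarily close to
$$w(\alpha_j)-(1-\rho)\alpha_j(e_2;e_2;0).$$
We can therefore arrange that the step has length at least $(1-\rho)\alpha_j$ and ends within $M$-distance $\sqrt2\alpha_j$ of $w(\alpha_j)$. By Lemma 3.1, the next limit satisfies $\alpha_{j+1}\ge\alpha_j/4$. Part (ii) of the proof of Theorem 3.1, applied at $w(0)$, gives $\alpha_{j+1}\le\alpha_0$. So the construction continues.

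By Theorem 3.1 the iterates converge, which forces $\alpha_j\to0$ and $t_k\to0$. But the step at time $k_j\ge j^2$ has length at least $(1-\rho)4^{-j}\alpha_0$. The convergence is not R-linear.

We now turn to rates that do not depend on $b$ or $\mu$. For the rest of this section, take $L\ge\|A\|^2$ with $L>0$, either value of $\chi$, and
$$\beta=L,\qquad P=LI,\qquad R_2=0. \tag{3.9}$$
For $\chi=1$, Step 1 costs one product with $A$, one with $A^\top$, and one soft thresholding. We measure the error by
$$V_k=L^{-1}\|w^k-w^*\|_M^2=\|x_1^k-x^*\|^2+\|x_2^k-x^*\|^2+\frac{\|\lambda^k-\lambda^*\|^2}{\gamma L^2}.$$

Dividing $A,b$ by $\sqrt L$ and $\mu,\lambda,\beta,P,t_{3,k}$ by $L$ changes neither the primal iterates nor $V_k$. We therefore assume $L=1$ in the proofs. From here on, $c$ and $C$ depend only on $\rho$, $\gamma$ and, when it is present, the constant $\nu$ below. If $\delta_3=0$, Lemma 3.2 gives
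$$\begin{aligned}
V^+\le V&-\rho\big[2\|A(y-x^*)\|^2+(1-\rho\gamma)\|r\|^2\big]\\
&-(1-\rho)\sum_{j=1}^2\big[\|\delta_j\|^2+\rho\|d_j-\delta_j\|^2-2\langle\delta_j,x^*\rangle\big].
\end{aligned} \tag{3.10}$$
By (3.6),
$$V\le C\big(K^2+\|x_2-x^*\|^2\big),\qquad \|A(x_j-x^*)\|\le CK. \tag{3.11}$$

We first treat geometric thresholds, as in [3], but with a ratio closer to one.

**Theorem 3.3.** *There are $C_0\ge1$ and $c_0\in(0,1)$, depending only on $\rho$ and $\gamma$, with the following property. Assume (3.9), and let (1.1) have an $s$-sparse solution $x^*$, with $s\ge1$. Suppose that*
$$\|h\|\le\eta\|Ah\|\quad\text{for all }(N+s)\text{-sparse }h,\qquad N\ge C_0\kappa^2s,\qquad \kappa:=L\eta^2 .$$
*Let $E>0$ satisfy $E^2\ge V_0$, let $1-c_0/\kappa\le q<1$, and choose*
$$t_{1,k}=t_{2,k}=Eq^k/\sqrt N,\qquad 0\le t_{3,k}\le Lt_{1,k}/\sqrt n .$$
*Then $\sqrt{V_k}\le Eq^k$ for every $k\ge0$.*

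*Proof.* After rescaling, $\|A\|\le1$ and $\eta=\sqrt\kappa\ge1$. By induction it suffices to consider one iteration with $V\le E^2$ and primal threshold $t=E/\sqrt N$.

Outside the support of $x^*$, fewer than $N$ entries of $x_2$ exceed $t$ in modulus. Hence $x_2-\delta_2-x^*$ is $(N+s)$-sparse, and
$$\|x_2-x^*\|\le\|\delta_2\|+\sqrt\kappa\big(\|A(x_2-x^*)\|+\|\delta_2\|\big).$$
By (3.11), $V\le C\kappa(K^2+\|\delta_2\|^2)$.

If entry $i$ of $x_j$ is deleted, then $|x_i^*|\le t+|(x_j-x^*)_i|$. Therefore
$$\langle\delta_j,x^*\rangle\le st^2+t\sqrt s\,E\le2\sqrt{s/N}\,E^2 .$$
The remaining terms in (3.10) decrease $V$ by at least $c(K^2+\|\delta_2\|^2)$. So, when $\delta_3=0$,
$$V^+\le\big(1-c_1/\kappa+8\sqrt{s/N}\big)E^2$$
for some $c_1=c_1(\rho,\gamma)\in(0,1)$. For large $C_0$ this gives $\sqrt{V^+}\le(1-c_1/(4\kappa))E$.

Thresholding the multiplier adds at most $t/\sqrt\gamma=E/\sqrt{\gamma N}$ to $\sqrt{V^+}$. For large $C_0$ this is at most $c_1E/(8\kappa)$. Take $c_0=c_1/8$. □

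The requirement $N\gtrsim\kappa^2s$ is of the kind that appears in [14]. It is restrictive when $m\ll n$. We remove it by randomizing the threshold, and assume only the standard $\ell_2$-robust null space property [19, Definition 4.21].

**Assumption 3.1.** *The integer $s$ satisfies $1\le s\le n/3$. There are $0\le\nu<(1+\rho)/2$ and $\eta>0$ such that*
$$\|h_J\|\le\frac{\nu}{\sqrt{3s}}\|h_{J^c}\|_1+\eta\|Ah\|\qquad\text{for all }h\in\mathbb R^n\text{ and }|J|\le3s .$$

Again put $\kappa=L\eta^2$. Taking $h=e_1$ shows that $\kappa\ge1$.

**Definition 3.1.** Fix $s$ and $\Lambda>0$. Given $x\in\mathbb R^n$, let $\ell$ be the $2s$-th largest of $|x_1|,\dots,|x_n|$, and let $I=\{i:|x_i|\le\ell\}$. If $\ell=0$, put $\sigma=0$. Otherwise let $\sigma>0$ solve
$$\sum_{i\in I}\min\{x_i^2,\sigma|x_i|\}=\Lambda\sigma^2 . \tag{3.12}$$
The *random threshold* of $x$ is
$$t(x)=\min\{\ell,\sigma/U\},\qquad U\text{ uniform on }(0,1).$$

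After division by $\sigma^2$, the left side of (3.12) decreases continuously and strictly from $\infty$ to $0$. Thus $\sigma$ is unique, and it can be found by sorting.

On average, this threshold deletes the gradient of a Huber function of the tail of $x$, as the next lemma shows. The idea of tying a Huber parameter to the tail comes from [16, 17].

**Lemma 3.4.** *Let Assumption 3.1 hold with $L=1$, and let $x^*$ be $s$-sparse. For $x\in\mathbb R^n$, put*
$$\delta=x-\psi_{t(x)}(x),\qquad a=\mathbb E\delta,\qquad G=\mathbb E\|\delta\|^2,\qquad B=\|A(x-x^*)\|+\sqrt G .$$
*Then*
$$\langle a,x^*\rangle\le\nu\big(G-\|a\|^2\big)+\sqrt{3s\kappa/\Lambda}\;B^2, \tag{3.13}$$
$$\|x-x^*\|\le\Big(1+4\sqrt{\Lambda/(3s)}+3\sqrt\kappa\Big)B. \tag{3.14}$$

*Proof.* Entries outside $I$ are never deleted. A nonzero entry in $I$ is deleted with probability $\min\{1,\sigma/|x_i|\}$. Hence $a$ is supported in $I$, where $a_i=\operatorname{sign}(x_i)\min\{|x_i|,\sigma\}$. With $z=x_I-a$, we obtain
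$$G=\sum_{i\in I}\min\{x_i^2,\sigma|x_i|\}=\|a\|^2+\sigma\|z\|_1=\Lambda\sigma^2 . \tag{3.15}$$
In particular, $\|a\|\le\sqrt G$ and $\|z\|_1\le\sqrt{\Lambda G}$. These statements also hold for $\ell=0$, when $a=z=0$.

Let $h=x-a-x^*$, so that $\|Ah\|\le B$. Let $\Omega$ be the support of $x^*$, let $J_0$ index $2s$ entries of $x$ of largest modulus, and put $J=\Omega\cup J_0$. Outside $J$ we have $h=z$. Assumption 3.1 therefore gives
$$\|h_J\|_1\le\nu\|z\|_1+\sqrt{3s\kappa}\,B. \tag{3.16}$$

For $i\in\Omega\cap I$,
$$|x_i^*|\le|h_i|+|z_i|\le|h_i|+(\ell-\sigma)_+ .$$
The set $J_0\setminus\Omega$ has at least $s$ elements, and $|h_i|\ge(\ell-\sigma)_+$ on it. Consequently $\|x_I^*\|_1\le\|h_J\|_1$. Since $\langle a,x^*\rangle\le\sigma\|x_I^*\|_1$, relations (3.15) and (3.16) prove (3.13).

After the $3s$ largest entries of $h$ are removed, each remaining entry has modulus at most $\|h\|_1/(3s)$. The remaining vector thus has norm at most $\|h\|_1/\sqrt{3s}$. Applying Assumption 3.1 to the removed entries and using $\nu<1$, we get
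$$\|h\|\le\frac{2\|h\|_1}{\sqrt{3s}}+\sqrt\kappa B\le\frac{4\|z\|_1}{\sqrt{3s}}+3\sqrt\kappa B .$$
The second inequality uses $\|h\|_1\le\|h_J\|_1+\|z\|_1$ and (3.16). Adding $\|a\|$ proves (3.14). □

**Theorem 3.4.** *Assume (3.9) and Assumption 3.1. There are $C_0\ge1$ and $c_0\in(0,1)$, depending only on $\rho,\gamma,\nu$, with the following property. Take $\Lambda\ge C_0s\kappa$, and run Algorithm 3.1 with*
$$t_{1,k}=t(x_1^k),\qquad t_{2,k}=t(x_2^k),\qquad t_{3,k}=0,$$
*using independent uniform variables. For all $b$ and $\mu>0$ such that (1.1) has an $s$-sparse solution $x^*$, every $w^0$, and every $k\ge0$,*
$$\mathbb E[V_{k+1}\mid w^0,\dots,w^k]\le qV_k,\qquad q=1-c_0s/\Lambda . \tag{3.17}$$
*In particular, $\Lambda=C_0s\kappa$ gives $q=1-c_0/(C_0\kappa)$. For each $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$V_k\le\zeta^{-1}q^kV_0\qquad\text{for all }k\ge0 . \tag{3.18}$$
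*Thus $w^k\to w^*$ R-linearly almost surely.*

*Proof.* Condition on the past, so that $d$, $r$, $y$ and $K$ are fixed. Let $a_j,G_j,B_j$ be the quantities of Lemma 3.4 for the block $x_j$. We have
$$\mathbb E\|d_j-\delta_j\|^2=\|d_j-a_j\|^2+G_j-\|a_j\|^2 ,$$
and $B_j^2\le C(K^2+G_j)$ by (3.11). Using (3.13) and $1+\rho-2\nu>0$, we obtain
$$\begin{aligned}
&\mathbb E\big[\|\delta_j\|^2+\rho\|d_j-\delta_j\|^2-2\langle\delta_j,x^*\rangle\big]\\
&\quad\ge\|a_j\|^2+\rho\|d_j-a_j\|^2+(1+\rho-2\nu)\big(G_j-\|a_j\|^2\big)-2\sqrt{3s\kappa/\Lambda}\,B_j^2\\
&\quad\ge c\big(G_j+\|d_j\|^2\big)-C\sqrt{s\kappa/\Lambda}\,\big(K^2+G_j\big).
\end{aligned}$$
Substitution into (3.10) gives
$$\mathbb EV^+\le V-\big(c-C\sqrt{s\kappa/\Lambda}\big)\big(K^2+G_1+G_2\big).$$
Choose $C_0\ge1$ so that $C/\sqrt{C_0}\le c/2$.

Since $\Lambda/s\ge\kappa\ge1$, inequalities (3.11) and (3.14) give
$$V\le C(\Lambda/s)\big(K^2+G_2\big).$$
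This proves (3.17). The process $q^{-k}V_k$ is then a nonnegative supermartingale, and Ville's maximal inequality gives (3.18). Letting $\zeta\to0$ proves the last assertion. □

**Remark 3.3.** Suppose that the restricted isometry constant of $A$ of order $6s$ is at most $0.4$. By [19, Theorem 6.13 and its proof], Assumption 3.1 then holds with $\nu<1/2$ and $\eta<3/2$, and so for every admissible $\rho$.

If $A$ has independent $\mathcal N(0,1/m)$ entries and $Cs\log(en/s)\le m\le n$, this condition and the bound $\|A\|^2\le9n/m$ hold with probability at least $1-Ce^{-cm}$ [19, Chapter 9]. Taking $L=9n/m$ and $\Lambda=C_0s\kappa$, we get $q\le1-cm/n$ at the standard number of measurements. For conditions under which the BPDN solution inherits the sparsity of the signal up to a constant factor, see [20].

**Remark 3.4.** The random rule can be safeguarded by capping its thresholds at any sequence $\bar t_k\to0$, summable or not. By Theorem 3.1, every run then converges to a solution, even if Assumption 3.1 or the sparsity hypothesis fails.

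When both hypotheses hold, at least $s$ of the $2s$ largest entries of $x_j^k$ lie outside the support of $x^*$. Hence $t(x_j^k)\le\sqrt{V_k/s}$. If $\bar t_k^{\,2}\ge q^kV_0/(\zeta s)$ for all $k$, the cap is never active on the event (3.18), and that estimate remains valid.

## 4. Comparison with the method without thresholds

We show that tuning the parameters of the ordinary method cannot give an estimate like (3.18). In this section all thresholds are zero, $w^0=0$, and
$$\beta,\gamma>0,\quad 0<\rho\le\min\{1,1/\gamma\},\quad P=\tau I,\quad \tau\ge\chi\|A\|^2/2,\quad R_2=\tau_2I,\quad\tau_2\ge0. \tag{4.1}$$
This includes the classical ADMM, for which $\rho=\gamma=1$ and $\chi=\tau=\tau_2=0$. The proof of Lemma 3.1 remains valid, so $T$ is nonexpansive in the seminorm $\|\cdot\|_M$.

Assume that the first column $A_1\ne0$ has maximal norm, that no other column equals $\pm A_1$, and that $Au=0$ for some $u$ with $u_1=1$. After a permutation of the columns, Gaussian matrices with $2\le m<n$ satisfy these conditions almost surely.

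Given $\varepsilon,\xi>0$, take
$$\mu=\varepsilon\|A_1\|^2,\qquad b=(\xi+\varepsilon)A_1. \tag{4.2}$$
At $x^*=\xi e_1$, the vector $A^\top(b-Ax^*)$ has first entry $\mu$, and its other entries have modulus less than $\mu$. Thus $x^*$ solves (1.1), and it is the only solution by (2.1).

**Theorem 4.1.** *Let $A$ and $u$ be as above, and let $R\ge2\varepsilon\|u\|_1$. Choose any parameters satisfying (4.1); they may depend on $A$, $R$ and $\varepsilon$. For at least one of the two instances (4.2) with $\xi\in\{R,2\varepsilon\}$,*
$$\max_{j=1,2}\|x_j^k-x^*\|\le\varepsilon\quad\Longrightarrow\quad k\ge\sqrt{\frac{R}{18\varepsilon\|u\|_1}} .$$
*If $\chi=1$, the instance $\xi=R$ requires $k\ge R/(4\varepsilon\|u\|_1)$.*

*Proof.* Put $\Sigma=\beta+\tau+\tau_2$.

**The instance $\xi=R$.** Let $z^k=(\tau x_1^k+(\beta+\tau_2)x_2^k)/\Sigma$. Add the two relations in (3.2) and use $Au=0$ to obtain
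$$|\langle u,z^{k+1}-z^k\rangle|=\rho|\langle u,v^k\rangle|/\Sigma\le\mu\|u\|_1/\Sigma .$$
Accuracy $\varepsilon$ implies $\langle u,z^k\rangle\ge R-\varepsilon\|u\|\ge R/2$. Hence
$$k\ge\frac{\Sigma}{\|A_1\|^2}\cdot\frac{R}{2\varepsilon\|u\|_1}. \tag{4.3}$$
If $\chi=1$, then $\Sigma\ge\|A_1\|^2/2$. This proves the last assertion, and also the first one because $R\ge2\varepsilon\|u\|_1$.

**The instance $\xi=2\varepsilon$, with $\chi=0$.** Here $b=A(3\varepsilon e_1)$. As long as $x_2^i=0$,
$$\hat x_1^i=\big(A^\top A+(\beta+\tau)I\big)^{-1}\big(3\varepsilon A^\top Ae_1+\lambda^i+\tau x_1^i\big),$$
and so
$$\|\hat x_1^i\|\le3\varepsilon+\frac{\|\lambda^i\|+\tau\|x_1^i\|}{\beta+\tau}. \tag{4.4}$$
At such an iteration, $\hat x_2^i=0$ whenever $\|\beta\hat x_1^i-\lambda^i\|_\infty\le\mu$.

We claim that $\hat x_2^i=0$ for all $i$ with $3\varepsilon\Sigma(3i+1)\le\mu$. If this inequality holds for $i=0$, then (4.4) gives $\hat x_2^0=0$, and
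$$\|w^1\|_M^2=\rho^2(\tau+\gamma\beta)\|\hat x_1^0\|^2\le\rho(\beta+\tau)(3\varepsilon)^2 .$$
Nonexpansiveness gives $\|w^i\|_M\le i\|w^1\|_M$. Since $\rho\le1$ and $\rho\gamma\le1$, both $\|\lambda^i\|$ and $\tau\|x_1^i\|$ are at most $3\varepsilon i(\beta+\tau)$. If $x_2^i=0$, then (4.4) yields
$$\|\beta\hat x_1^i-\lambda^i\|\le3\varepsilon\Sigma(3i+1).$$
The claim follows by induction.

Accuracy $\varepsilon$ requires $x_2^k\ne0$, and hence $\hat x_2^i\ne0$ for some $i<k$. By the claim,
$$k\ge\frac{\|A_1\|^2}{9\Sigma}. \tag{4.5}$$
The right sides of (4.3) and (4.5) have product $R/(18\varepsilon\|u\|_1)$, so one of them is at least its square root. □

Both instances have a $1$-sparse solution, and under (3.9) they satisfy $V_0\le(2+1/\gamma)R^2$. If $A$ also satisfies Assumption 3.1, Theorem 3.4 with $\Lambda=C_0s\kappa$ reaches the same accuracy in
$$O\Big(\kappa\log\frac{R}{\varepsilon\zeta}\Big)$$
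iterations, with probability at least $1-\zeta$.

## 5. Discussion

The results have the following limits.

- For non-summable thresholds, the proofs require diagonal $P$ and $R_2$. This includes $R_1=\tau I-A^\top A$, but not general proximal matrices. The constant $\bar t$ in Theorem 3.1 is not explicit.
- The uniform rates require a sparse BPDN solution and thresholds different from the halving rule of [3]. For the halving rule itself, we prove only Theorem 3.2(a).
- The comparison in Section 4 is with ADMM using constant parameters. The methods in [12–14] have iteration counts governed by a restricted condition number, which can be much smaller than $\kappa$. We do not claim to improve those counts.
- The constants have not been optimized, and no numerical experiments are reported.

We leave open whether a deterministic threshold rule attains (3.17) under Assumption 3.1 alone.

## 6. Conclusions

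For diagonal or linearizing proximal terms, the thresholded proximal ADMM converges exactly on every BPDN problem with sufficiently small thresholds, summable or not. The convergence is R-linear under each of the three conditions in Theorem 3.2. Under a robust null space property and sparsity of the solution, a randomized threshold gives a global linear rate independent of the observation, the regularization parameter and the starting point. Theorem 4.1 shows that the corresponding method without thresholds has no such rate.

## References

1. J. Yang, Y. Zhang, Alternating direction algorithms for $\ell_1$-problems in compressive sensing, *SIAM J. Sci. Comput.*, **33** (2011), 250–278.
2. H. Sun, M. Sun, Y. Wang, Proximal ADMM with larger step size for two-block separable convex programs, Optimization Online, 2017.
3. B. Xue, J. Du, H. Sun, Y. Wang, A linearly convergent proximal ADMM with new iterative format for BPDN in compressed sensing problem, *AIMS Math.*, **7** (2022), 10513–10533.
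4. D. Boley, Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs, *SIAM J. Optim.*, **23** (2013), 2183–2207.
5. W. H. Yang, D. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, *SIAM J. Numer. Anal.*, **54** (2016), 625–640.
6. D. Han, D. Sun, L. Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite quadratic and semi-definite programming, arXiv:1508.02134.
7. N. Zhang, J. Wu, L. Zhang, A linearly convergent majorized ADMM with indefinite proximal terms for convex composite programming and its applications, arXiv:1706.01698.
8. J. Peña, J. C. Vera, L. F. Zuluaga, Linear convergence of the Douglas–Rachford algorithm via a generic error bound condition, arXiv:2111.06071.
9. M. Tao, A positive answer to Glowinski's open question for convex quadratic composite problems, arXiv:2612.44127.
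10. J. Eckstein, D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.*, **55** (1992), 293–318.
11. J. Eckstein, W. Yao, Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM, *Math. Program.*, **170** (2018), 417–444.
12. L. Xiao, T. Zhang, A proximal-gradient homotopy method for the sparse least-squares problem, *SIAM J. Optim.*, **23** (2013), 1062–1091.
13. T. Blumensath, M. E. Davies, Iterative hard thresholding for compressed sensing, *Appl. Comput. Harmon. Anal.*, **27** (2009), 265–274.
14. P. Jain, A. Tewari, P. Kar, On iterative hard thresholding methods for high-dimensional M-estimation, *Adv. Neural Inf. Process. Syst.*, **27** (2014).
15. Y. Jiao, B. Jin, X. Lu, Iterative soft/hard thresholding with homotopy continuation for sparse recovery, *IEEE Signal Process. Lett.*, **24** (2017), 784–788.
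16. I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk, Iteratively reweighted least squares minimization for sparse recovery, *Comm. Pure Appl. Math.*, **63** (2010), 1–38.
17. C. Kümmerle, C. Mayrink Verdun, D. Stöger, Iteratively reweighted least squares for basis pursuit with global linear convergence rate, *Adv. Neural Inf. Process. Syst.*, **34** (2021).
18. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263–265.
19. S. Foucart, H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
20. S. Foucart, E. Tadmor, M. Zhong, On the sparsity of LASSO minimizers in sparse data recovery, *Constr. Approx.*, **57** (2023), 901–919.
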